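# Exact Limits of Acknowledgement-based Self-triggering in Vehicular Networked Systems with State-dependent Bursty Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a vehicular networked system (VNS), a burst of packet losses lets the vehicles drift, and the drift makes further losses more likely. Hu and Lemmon proposed a self-triggering rule for this situation under input-to-state stability and error-growth hypotheses. This paper determines the exact limits of self-triggering for disturbance-free, locally Lipschitz plants in a bounded communication region, with transmission times computed from noiselessly acknowledged data. First, almost sure stabilization from a compact neighborhood of the set-point is possible if and only if two open-loop controllability conditions hold. One almost surely Zeno-free scheme then gives stability in every moment, and its transmission intervals converge to a value $T^*$ determined by the plant's local entropy and the channel's mean rate at the set-point. Second, no stable scheme has a lower expected transmission rate over a finite-state channel, a class that contains the worst channel of the Hu–Lemmon model. Third, suppose a minimum inter-event time $\tau$ is imposed and the channel attains its erasure bound. From a recoverable state whose uncontrolled motion becomes unrecoverable, the least probability of losing the vehicle under a stable scheme is $\exp(-(I+o(1))/\tau)$ as $\tau\to0$. Here $I$ is the integral of the channel's erasure exponent along that motion.

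## I. INTRODUCTION

### A. Background and Motivation

The quality of a vehicle-to-vehicle link depends on the distance and bearing between the vehicles, which are also the quantities being controlled. Hu and Lemmon [1] describe this coupling by a state-dependent exponentially bounded burstiness (SD-EBB) model. Their main theorem gives a self-triggering rule and asserts asymptotic stability in expectation with Zeno-free transmissions. A companion theorem asserts almost sure stability under an exponential version of the hypotheses.

That result leaves three questions open.

1. It needs input-to-state stability (ISS) with a linear gain and a linear growth bound for the estimation error. It also presupposes that the state stays in a good part of the communication range. Which plants and initial states can actually be stabilized?
2. Its transmission interval comes from a small-gain estimate. What is the longest possible interval?
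3. Its interval tends to zero at the edge of the good region. What does a hard lower bound on the interval cost?

### B. Related Work and Contributions

State-dependent fading is also treated in [2], [3]. Hu and Tamba [4] give sufficient bounds on the transmission interval for Markov channels driven by an external environment. Other designs assume deterministic limits on the losses: bounded runs of drops [5], blackouts known in advance [6], or attacks of bounded frequency and duration [7]. The last of these also estimates a region of attraction.

Exact thresholds are known for channels that do not depend on the plant. Nair, Evans, Mareels and Moran [8] showed that a local feedback entropy is the infimal data rate for local nonlinear stabilization over a noiseless channel. Continuous-time notions are developed in [9], [10]. Linear plants over random-rate and noisy channels are treated in [11]–[13], and converse bounds for stochastic nonlinear plants are given in [14].

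This paper borrows from [8], [9] the entropy and the device of transmitting the index of an open-loop input. Sending data before it is needed also appears in [6]. The contributions, in the setting of Section II, are as follows.

- Theorem 5.2 replaces the hypotheses of [1] by necessary and sufficient ones. It proves confinement to the communication region and stability in all moments, with intervals converging to a constant $T^*$.
- Theorem 5.3 shows that $T^*$ is optimal for finite-state channels, even though the fading itself carries information about the state. Proposition 5.6 shows that $T^*$ strictly exceeds the interval of [1] at the set-point, whenever that interval is computed from a valid channel bound.
- Theorems 5.4 and 5.5 give the exact exponent of the loss probability under a minimum inter-event time. This holds for channels that attain their erasure bound and states whose free motion leaves the recoverable set. One family of schemes attains both this exponent and $T^*$.

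To the author's knowledge, these are the first matching upper and lower bounds for self-triggering over channels that depend on the plant state. No rate of convergence is claimed, and the codebooks are obtained by compactness.

Sections II–IV give the model, the problem and the assumptions. Section V states the results and constructs the schemes, Section VI treats an example, and Section VII concludes. Proofs are in the Appendix.

**Notations.** The infinity norm is $|\cdot|$, $B_r=\{x\in\mathbb R^n:|x|\le r\}$, and $a^+=\max\{a,0\}$. Inputs are measurable and locally bounded. The letters $c,c',C,C'$ denote positive constants.

## II. SYSTEM DESCRIPTION

### A. Vehicular Dynamics

The plant is
$$\dot x=f(x,u),\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in\mathbb U,\tag{1}$$
where $f$ is locally Lipschitz and $\mathbb U$ is a subset of a Euclidean space. Coordinates are centered at the set-point and at the input that holds it, so $0\in\mathbb U$ and $f(0,0)=0$. Write $z=(x,u)$. The *free trajectory* $\varphi_t(x_0)$ is the solution for $u\equiv0$.

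A bounded open set $D\ni0$ represents the communication range, or any smaller safe region. A run is stopped if $x$ leaves $D$.

### B. Event-based Communication and Remote Control

Transmissions occur at times $0=t_0<t_1<\cdots$. At $t_k$ the encoder, which has observed the state, sends $\overline R$ blocks of $n$ bits. The first $R_k$ blocks arrive, and a noiseless acknowledgement reports $R_k$, as in [1]. The *record* $Y_k$ consists of $R_0,\dots,R_k$ and all blocks received so far.

A *scheme* consists of a deterministic encoder and rules that compute, from $Y_k$, the interval $T_k=t_{k+1}-t_k>0$ and a bounded input on $[t_k,t_{k+1})$.

*Remark 2.1:* In [1], $T_k$ is a strictly monotone function of the unquantized state norm and is known to the decoder. It therefore conveys a real number outside the channel. Exact timing can circumvent data-rate limits [15], so this side channel is excluded here. The converse theorems concern schemes as just defined.

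### C. State-dependent Fading Channel

Let $\mathcal F_k$ be the history of plant, scheme and channel just before $R_k$ is drawn. Throughout, the channel satisfies
$$\Pr\{R_k=0\mid\mathcal F_k\}\le e^{-\ell(x(t_k))},\tag{2}$$
$$\mathbb E[R_k+V_{k+1}-V_k\mid\mathcal F_k]\ge\mu(x(t_k)).\tag{3}$$
The *erasure exponent* $\ell$ is continuous on $\overline D$ and positive on $D$. The function $\mu$ is continuous at $0$, and $\mu_0:=\mu(0)>0$. The $\mathcal F_k$-measurable variables $V_k\in[0,\overline V]$ account for channel memory. No independence is assumed.

The channel is *blackout-tight* if $\Pr\{R_0=0\}$ is bounded below by some $p_0>0$, and equality holds in (2) whenever $k\ge1$ and $R_0=\dots=R_{k-1}=0$.

*Example 2.2 (Finite-state channels):* Let $R_k=r(\theta_k)$, where $\theta_k$ lies in a finite set $\mathcal M$, $\theta_{-1}$ is fixed, and
$$\Pr\{\theta_k=\theta\mid\mathcal F_k\}=P_{x(t_k)}(\theta_{k-1},\theta).$$
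Suppose $P_x$ is continuous at $x=0$ and $P_0$ has a unique stationary law. For such a channel, $\mu_0$ always denotes the stationary mean of $r$.

The equation $v-P_0v=P_0r-\mu_0$ has a solution $v\ge0$, because its right side has stationary mean zero. With $V_k=v(\theta_{k-1})$,
$$\mathbb E[R_k+V_{k+1}-V_k\mid\mathcal F_k]=\mu_0+o(1)\quad\text{as }x(t_k)\to0,\tag{4}$$
uniformly in the history. Thus (3) holds.

*Example 2.3 (SD-EBB channels):* Let $h\le\overline R$ and $\gamma$ be continuous on $\overline D$ and positive on $D$. The model of [1], read conditionally on the past, is
$$\Pr\{R_k\le h(x(t_k))-s\mid\mathcal F_k\}\le e^{-\gamma(x(t_k))s},\qquad 0\le s\le h(x(t_k)).$$
Taking $s=h-i$ for integers $0\le i\le h$ and summing tail probabilities gives (2) and (3), with $V_k=0$ and
$$\ell=h\gamma,\qquad \mu=\sum_{i=0}^{\overline R-1}\big(1-e^{-\gamma(h-i)}\big)^+.\tag{5}$$
The *worst SD-EBB channel* is defined by $\Pr\{R_k\le i\mid\mathcal F_k\}=\min\{1,e^{-\gamma(h-i)}\}$ for $i=0,\dots,\overline R$. It satisfies the model and has conditional mean exactly $\mu$. It is both finite-state and blackout-tight.

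## III. PROBLEM FORMULATION

A run is *successful* if $t_k\to\infty$, $x(t)\in D$ for all $t$, and $z(t)\to0$. Otherwise it is *lost*, and $p_{\rm loss}(x_0)$ denotes the probability of this event. Let $K\subset D$ be a compact neighborhood of $0$.

*Definition 3.1:* A scheme is *stable* if **S1** holds. It *stabilizes $K$* if both **S1** and **S2** hold.

- **S1** For each $\epsilon>0$ there is $\delta>0$ such that $|x_0|\le\delta$ implies $\Pr\{\sup_t|z(t)|>\epsilon\}\le\epsilon$.
- **S2** $p_{\rm loss}(x_0)=0$ for every $x_0\in K$.

With $N(t)=\#\{k:t_k\le t\}$, the use of the channel is measured by
$$\nu=\limsup_{t\to\infty}\frac1t\sup_{x_0\in K}\mathbb E\,N(t),\qquad T_{\min}=\inf_kT_k .$$
The problem is to decide when $K$ can be stabilized, to minimize $\nu$, and to minimize $p_{\rm loss}$ over stable schemes with $T_{\min}\ge\tau$.

## IV. ASSUMPTIONS

The *recoverable set* $\mathcal C$ consists of the states from which some input gives $x(t)\in D$ for all $t\ge0$ and $x(t)\to0$.

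*Assumption 4.1:* For each $\epsilon>0$ there is $\delta(\epsilon)\in(0,\epsilon]$ such that every $x_0\in B_{\delta(\epsilon)}$ admits an input with $\sup_t|z(t)|\le\epsilon$ and $x(t)\to0$.

*Assumption 4.2:* $K\subset\mathcal C$.

*Remark 4.3:* The controller of [1] is $u=\kappa(\hat x)$, $\dot{\hat x}=f(\hat x,u)$, where $\kappa$ is taken to be continuous with $\kappa(0)=0$. With $e=x-\hat x$, the hypotheses there are
$$|x(t)|\le\beta(|x_0|,t)+\chi\sup_{s\le t}|e(s)|,\tag{6}$$
$$w_1|e|\le W(e)\le w_2|e|,\qquad \dot W\le L_eW+L_x|x|,\tag{7}$$
where $\beta$ is of class $\mathcal{KL}$, $0<w_1<w_2$ and $L_e>0$. The case $e\equiv0$ of (6) already implies Assumption 4.1.

## V. MAIN RESULTS

Let $S(L,\delta,\epsilon)$ be the least size of a family of inputs such that, for each $x_0\in B_\delta$, some member gives $|z|\le\epsilon$ on $[0,L]$. Following [8], [9], define the local entropy $H$, and set
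$$H=\sup_{\epsilon>0}\,\inf_{\delta>0}\,\limsup_{L\to\infty}\frac{\ln S(L,\delta,\epsilon)}L,\qquad T^*=\frac{n\mu_0\ln2}{H},\tag{8}$$
with $T^*=\infty$ if $H=0$. By monotonicity, the supremum is a limit as $\epsilon\to0$.

**Lemma 5.1:** Under Assumption 4.1, $H<\infty$. If in addition $f$ is $C^1$ near $(0,0)$, then $H=\sum_i(\operatorname{Re}\lambda_i)^+$, where $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A=\partial_xf(0,0)$.

This is the continuous-time form of a formula in [8]. The Appendix proves it under Assumption 4.1.

### A. Self-triggering to Achieve Stochastic Stability

**Theorem 5.2:** Some scheme stabilizes $K$ if and only if Assumptions 4.1 and 4.2 hold. In that case one scheme has the following properties, for every $x_0\in K$ and every channel satisfying (2) and (3) with the given $\ell,\mu,\overline V$.

(a) Almost surely $t_k\to\infty$ and $z(t)$ equals a nonrandom function $z^*(t;x_0)$ whose state stays in $D$. This function is bounded and tends to $0$, both uniformly on $K$. Moreover $\sup_t|z^*(t;x_0)|\to0$ as $x_0\to0$.

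(b) $T_k\to T^*$ almost surely, and $\nu\le1/T^*$.

(c) $\mathbb E\exp(T_{\min}^{-\alpha})<\infty$ for every $\alpha\in(0,1)$. In particular $T_{\min}>0$ almost surely.

*Proof:* See the Appendix.

Part (a) gives asymptotic stability almost surely and in every moment. It contains the notions E1 and P1 of [1].

**Theorem 5.3:** Over a finite-state channel, every stable scheme has $\nu\ge1/T^*$. In particular, no stable scheme has $T_k\ge\tau$ for all $k$ with $\tau>T^*$.

*Proof:* See the Appendix.

The scheme of Theorem 5.2 occasionally uses very short intervals. The next two theorems give the cost of forbidding them. For $x_0\in\mathcal C$, define
$$\sigma(x_0)=\inf\{t\ge0:\varphi_t(x_0)\notin\mathcal C\},\qquad I(x_0)=\int_0^{\sigma(x_0)}\ell(\varphi_t(x_0))\,dt .\tag{9}$$

**Theorem 5.4:** Under Assumption 4.1 there are schemes $\Sigma_\tau$, $0<\tau<T^*$, with the following properties.

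(a) $T_k\ge\tau$ for all $k$, and $T_k\to T^*$ on every run that is never stopped.

(b) $\Sigma_\tau$ is stable, and $p_{\rm loss}(x_0)\to0$ as $x_0\to0$.

(c) For every $x_0\in\mathcal C$, $\ \limsup_{\tau\to0}\tau\ln p_{\rm loss}(x_0)\le-I(x_0)$.

*Proof:* See the Appendix.

**Theorem 5.5:** Let Assumption 4.1 hold, let the channel be blackout-tight, and let $x_0\in\mathcal C$ satisfy $\sigma(x_0)<\infty$.

(a) Every stable scheme with $T_k\ge\tau$ for all $k$ has $p_{\rm loss}(x_0)>0$. As $\tau\to0$, uniformly over such schemes,
$$\tau\ln p_{\rm loss}(x_0)\ge-I(x_0)-o(1).$$

(b) Every stable scheme with $p_{\rm loss}(x_0)=0$ has $\mathbb E\exp(c/T_{\min})=\infty$ from $x_0$, for every $c>0$.

*Proof:* See the Appendix.

Under these hypotheses, the exponent in Theorem 5.4(c) is exact and Theorem 5.2(c) cannot be extended to $\alpha=1$. Almost sure stabilization is then incompatible with a deterministic minimum inter-event time.

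In the notation of Remark 4.3, the interval of [1] is
$$T_{\rm HL}=\frac1{L_e}\ln\frac{1+\zeta}{\bar wG+\zeta},\qquad \bar w=\frac{w_2}{w_1},\quad\zeta=\frac{L_x\chi}{L_ew_1},$$
where $G<1/\bar w$ serves as an upper bound on $\mathbb E\,2^{-R_k}$.

**Proposition 5.6:** Suppose (6) and (7) hold, and let $\mu$ be given by (5). If $G\ge\mathbb E\,2^{-R_k}$ at the set-point for every SD-EBB channel, then $T_{\rm HL}<T^*$.

*Proof:* See the Appendix.

*Remark 5.7:* The gap can be arbitrarily large. For a linear plant with one unstable eigenvalue $\lambda$, (7) forces $L_e\ge\lambda$, so $T_{\rm HL}\le\lambda^{-1}\ln(1/G)\le T^*/n$ by Jensen's inequality. For a chain of integrators, $T^*=\infty$.

The hypothesis on $G$ is stated because the choice $G=e^{-h\gamma}(1+h\gamma)$ in [1] is not always a valid bound. For instance, $R_k\equiv1$ satisfies the SD-EBB model with $h=1$ and every $\gamma$, while $\mathbb E\,2^{-R_k}=1/2$.

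A variant of the design tolerates small disturbances.

**Proposition 5.8:** Let $\dot x=\tilde f(x,u,w)$, with $\tilde f$ locally Lipschitz and $\tilde f(\cdot,\cdot,0)=f$. Let Assumptions 4.1 and 4.2 hold. For each $\epsilon>0$ there are $M,t'>0$ and a scheme with the following property. For every $x_0\in K$ and every measurable $w$ with $|w|\le M$, almost surely $t_k\to\infty$, $x$ stays in $D$, and $|z(t)|\le\epsilon$ for $t\ge t'$. Moreover $\nu\le1/T^*+\epsilon$.

*Proof:* See the Appendix.

### B. Design of the Encoder, Decoder and Event Generator

A family of inputs *steers* one set into another if each point of the first is brought into the second by some member.

**Lemma 5.9:** Let Assumption 4.1 hold and let $r>0$.

(i) $\mathcal C$ is open. For compact $K'\subset\mathcal C$ and every large $L$, a finite family steers $K'$ into $B_r$ at time $L$, within a compact subset of $D$.

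(ii) Let $B_\epsilon\subset D$ and $\delta\le\delta(\epsilon/2)$. For every large $L$, at most $e^{(H+\epsilon)L}$ inputs suffice to steer $B_\delta$ into $B_r$ at time $L$ with $|z|\le\epsilon$.

*Proof:* See the Appendix.

**Codebooks.** Choose $\epsilon_i\downarrow0$ with $B_{\epsilon_1}\subset D$ and $\inf_{B_{\epsilon_1}}\mu>0$, and decreasing positive $\delta_i\le\delta(\epsilon_i/2)$. Choose integers $3\le j_1<j_2<\cdots$ such that Lemma 5.9(ii) applies to $(\epsilon,\delta,r)=(\epsilon_i,\delta_i,\delta_{i+1})$ for all $L\ge j_i$.

For $j_i\le j<j_{i+1}$, put $r_j=\delta_i$ and $\rho_j=\epsilon_i$. Let $\mathcal U_j$ be the family for $L=j$, with the zero input added. Then $\mathcal U_j$ steers $B_{r_j}$ into $B_{r_{j+1}}$ at time $j$ with $|z|\le\rho_j$. A member of $\mathcal U_{j+1}$ can be named by
$$m_j=\Big\lceil\frac1n\Big(\frac{(H+\rho_{j+1})(j+1)}{\ln2}+1\Big)\Big\rceil$$
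blocks. With $\mu_j=\inf_{B_{\rho_j}}\mu$, set
$$N_j=\Big\lceil\frac{m_j+\overline V}{\mu_j}+\frac j{\ln j}\Big\rceil,\qquad \Delta_j=\frac j{N_j}.\tag{10}$$
Since $\mu_j\to\mu_0$, we have $\Delta_j\to T^*$ and $\inf_j\Delta_j>0$.

**The plan.** Fix $J\ge j_1$ and a compact set $K'\subset\mathcal C$. Give each initial state under consideration a waiting time $b(x_0)$, drawn from a finite set, such that $\varphi_t(x_0)\in K'$ for $t\le b(x_0)$.

Time is divided into a *start-up* $[0,a_J)$ and *frames* $[a_j,a_{j+1})$, where $a_{j+1}=a_j+j$ for $j\ge J$. Take $a_J\ge1+\max b$ large enough for Lemma 5.9(i) to apply to every length $a_J-b$ with $r=r_J$. From $x_0$ the encoder computes the following inputs.

1. The start-up input is zero if the free trajectory stays in $B_{r_J}$ until $a_J$. Otherwise it is zero until $b(x_0)$, and continues with a member of the finite family that brings the state into $B_{r_J}$ at time $a_J$.
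2. The input $v_j\in\mathcal U_j$ of frame $j$ brings the planned state into $B_{r_{j+1}}$ with $|z|\le\rho_j$. The zero input is chosen whenever it does so.

The planned trajectory $z^*(\cdot;x_0)$ is uniformly bounded, and its state stays in $D$. By construction and continuity of $\varphi$, for each $j\ge J$,
$$|z^*(t;x_0)|\le\rho_j\ \text{ for }t\ge a_j,\qquad u^*=0\text{ on }[0,a_j)\text{ if }|x_0|\text{ is small enough}.\tag{11}$$
Hence $\sup_t|z^*(t;x_0)|\to0$ as $x_0\to0$.

**Messages.** The start-up message has fixed length and names the start-up input and $v_J$. The message of frame $j$ has $m_j$ blocks and names $v_{j+1}$. Each transmission carries the next unacknowledged blocks of the current message, padded if necessary. A message is discarded when its period ends. The controller applies the named input if the message naming it is complete, and zero otherwise.

**Event generator for Theorem 5.2.** Let $g_i=g/(i\ln^2(i+1))$, with $g$ chosen so that $\sum_{i\ge1}g_i=1/2$. Take $J=j_1$ and a constant $b>0$ so small that $K'=\bigcup_{t\le b}\varphi_t(K)\subset\mathcal C$.

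- In the start-up, transmit at time $0$, and then after gaps $bg_1,bg_2,\dots$ until the message is complete.
- In frame $j$, make $N_j$ *regular* transmissions at $a_j+i\Delta_j$, $0\le i<N_j$. If the message is still incomplete, make *reserve* transmissions after gaps $\Delta_jg_1,\Delta_jg_2,\dots$ until it is complete.

## VI. LEADER-FOLLOWER BEARING CONTROL

Consider the bearing loop of the leader-follower example in [1], with the parameters of its simulations. Treat the follower's contribution as an unconstrained input. As an idealization, fix the distance in the channel model at its set-point of 4 m. Then $n=1$ and
$$\dot\alpha=F(\alpha)-F(\alpha_d)+u,\qquad F(\alpha)=2.2\alpha-0.8\sin\alpha .$$
The communication range is $|\alpha|<\pi/2$, with $h=3.2e^{-1/(8\cos\alpha)}$ and $\gamma=16\cos\alpha$. The whole range is recoverable, so Theorem 5.2 applies to every compact subinterval with $\alpha_d$ in its interior.

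For $\alpha_d=20^\circ$, Lemma 5.1 and (5) give $H\approx1.448\ \mathrm s^{-1}$ and $\mu_0\approx3.00$. Thus $T^*\approx1.44$ s.

For $\alpha_0<\alpha_d$, the free trajectory reaches $-\pi/2$ in finite time, and
$$I(\alpha_0)=\int_{-\pi/2}^{\alpha_0}\frac{51.2\cos\alpha\;e^{-1/(8\cos\alpha)}}{F(\alpha_d)-F(\alpha)}\,d\alpha .$$
Numerical quadrature gives $I\approx11.8$ s at $\alpha_0=-30^\circ$. Both $T^*$ and $I$ are optimal for the worst SD-EBB channel.

## VII. CONCLUSION

For disturbance-free plants and acknowledgement-based triggers, stabilizability over a state-dependent fading channel is decided by open-loop controllability within the communication region. Over finite-state channels, the longest average interval depends only on the plant and the channel near the set-point. Over blackout-tight channels, the cost of a minimum inter-event time depends on the channel along the whole path by which the uncontrolled vehicle escapes. The corresponding limits under large disturbances, or with a prescribed convergence rate, are not settled here.

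## APPENDIX

Throughout, $\Lambda$ is a Lipschitz constant of $f$ on a fixed neighborhood of $(0,0)$. Lemma 5.9 is proved first because the other proofs use it.

### Proof of Lemma 5.9

(i) Shrink $r$ so that $B_r\subset D$. For $y\in\mathcal C$, some input brings $y$ into the interior of $B_{\delta(r/2)}$ in finite time without leaving $D$. The same input does this for all points near $y$. By Assumption 4.1, each of these trajectories can be continued to converge to $0$ with $|z|\le r/2$. Hence $\mathcal C$ is open.

By compactness, there is $L_0$ such that each $y\in K'$ has an input keeping $x$ in $D$ with $|x(t)|\le r/2$ for all $t\ge L_0$. Fix $L\ge L_0$. This input steers a closed ball around $y$ into $B_r$ at time $L$ within $D$. Finitely many of the open balls cover $K'$, which proves (i).

If $K'=B_\delta$ is as in (ii) and $r\le\epsilon$, start from inputs with $|z|\le\epsilon/2$. The neighborhoods in both steps can then be taken so small that $|z|\le\epsilon$ throughout. Call this the *local form* of (i).

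(ii) First, $H$ is finite. For small $\epsilon'$, take a net of mesh $\epsilon'e^{-\Lambda L}/2$ in $B_{\delta(\epsilon'/2)}$. Give each net point its input from Assumption 4.1. Gronwall's inequality yields $S(L,\delta(\epsilon'/2),\epsilon')\le Ce^{n\Lambda L}$, so $H\le n\Lambda$.

We may assume $r\le\epsilon$. By (8), there is $r'>0$ with $S(L,r',r)\le e^{(H+\epsilon/2)L}$ for large $L$. The local form of (i) gives a fixed finite family steering $B_\delta$ into $B_{r'}$ in a fixed time with $|z|\le\epsilon$. Concatenating the two families proves (ii). ∎

### Proof of Lemma 5.1

Finiteness was shown above. Let $H_A=\sum_i(\operatorname{Re}\lambda_i)^+$. Consider two solutions with a common input and $|z|\le\epsilon$. Their difference satisfies
$$\dot e=A(t)e,\qquad\|A(t)-A\|\le\omega,\tag{12}$$
where $\omega\to0$ as $\epsilon\to0$. The variational equation has the same form.

*Upper bound.* Fix $\eta>0$. By the Jordan decomposition, there is $s>0$ such that $e^{As}B_1$ is covered by $Q\le e^{(H_A+\eta)s}$ balls of radius $1/4$. For small $\epsilon$, (12) gives $|e(s)-e^{As}e(0)|\le|e(0)|/4$. So a set of diameter at most $d$, moved for time $s$ by one input with $|z|\le\epsilon$, becomes a union of $Q$ sets of diameter at most $d$.

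Apply the local form of Lemma 5.9(i) with $r=\delta=\delta(\epsilon/2)$ and $L=qs$, for a large integer $q$. By the Lebesgue number lemma, there is $d>0$ such that every subset of $B_\delta$ of diameter at most $d$ is returned to $B_\delta$ by one input with $|z|\le\epsilon$. Its image splits into $Q^q$ subsets of the same kind. Iterating gives $S(jqs,\delta,\epsilon)\le CQ^{qj}$ for all $j$. Hence $H\le H_A+\eta$.

*Lower bound.* Assume $H_A>0$. Let $E^+$ and $E^-$ be the spectral subspaces for $\operatorname{Re}\lambda>0$ and $\operatorname{Re}\lambda\le0$. Choose $a>0$ and an inner product making them orthogonal, with $\langle Av,v\rangle\ge2a\|v\|^2$ on $E^+$ and $\langle Av,v\rangle\le a\|v\|^2$ on $E^-$. If $\omega\le a/2$ in this norm, then (12) gives
$$\frac d{dt}\big(\|e^+\|^2-\|e^-\|^2\big)\ge3a\big(\|e^+\|^2-\|e^-\|^2\big).$$
Thus nonzero solutions starting in $E^+$ keep $\|e^-\|<\|e^+\|$.

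Fix an input, and let $X$ be the compact set of $x_0\in E^+\cap B_\delta$ for which it gives $|z|\le\epsilon$ on $[0,L]$. By the cone property, the map $x_0\mapsto x^+(L)$ is injective on $X$. The derivative $\Phi(t)$ of $x_0\mapsto x^+(t)$ satisfies $\dot\Phi=(A|_{E^+}+O(\omega))\Phi$, for the same reason. Hence $\det\Phi(L)\ge e^{(H_A-C\omega)L}$.

The image of $X$ lies in a fixed bounded set, so $X$ has volume at most $C'e^{-(H_A-C\omega)L}$ in $E^+$. Therefore $S(L,\delta,\epsilon)\ge ce^{(H_A-C\omega)L}$. Letting $\epsilon\to0$ gives $H\ge H_A$. ∎

### Proof of Theorem 5.2

*Necessity.* **S2** gives $K\subset\mathcal C$. For $\epsilon<1$ and small $x_0$, **S1** and **S2** give a successful run with $\sup_t|z|\le\epsilon$. This is Assumption 4.1.

*A delivery estimate.* We use the martingale form of Hoeffding's inequality [16]. If adapted variables $X_1,\dots,X_N$ have conditional means at least $a$ and conditional ranges of length at most $l$, then
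$$\Pr\Big\{\sum_iX_i\le Na-y\Big\}\le e^{-2y^2/(Nl^2)},\qquad y\ge0.$$

Suppose a message of $m$ blocks is sent from states where $\mu\ge a>0$. Let $X_i$ be the value of $R_k+V_{k+1}-V_k$ at its $i$th transmission if the message was still incomplete before it. Otherwise let $X_i=a$. If the message is incomplete after $N$ transmissions, telescoping gives $\sum_iX_i<m+\overline V$. So, for $Na\ge m+\overline V$ and conditionally on the history before the message,
$$\Pr\{\text{incomplete after }N\}\le\exp\Big(-\frac{2(Na-m-\overline V)^2}{N(\overline R+2\overline V)^2}\Big).\tag{13}$$

Call frame $j$ *on plan* if it starts at the planned state and uses the input $v_j$. Its states then lie in $B_{\rho_j}$. Put $d_j=j/\ln j$. By (10),
$$(N_j+i)\mu_j-m_j-\overline V\ge\mu_j(d_j+i),\qquad \frac{d_j+i}{N_j+i}\ge\frac{d_j}{N_j}\ge\frac1{C\ln j}.$$
Hence, for some $c_1>0$ and all $i\ge0$,
$$\Pr\{\text{frame }j\text{ on plan, message incomplete after }N_j+i\}\le\exp\Big(-\frac{c_1j}{\ln^2j}-\frac{c_1i}{\ln j}\Big).\tag{14}$$

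*(a)* All start-up transmissions occur before time $b$, while $x\in K'$. By (2), their conditional means are at least $1-\exp(-\min_{K'}\ell)>0$. Applying (13) with $V_k=0$ shows that their number $Z_0$ has an exponential tail, uniformly on $K$. So the start-up message almost surely arrives before $b$, and frame $J$ is on plan.

Let $Z_j$ count the reserve transmissions of frame $j$. If that frame is on plan, then $Z_j<\infty$ almost surely by (14). Its message then arrives before $a_{j+1}-\Delta_j/2$, so frame $j+1$ is on plan. By induction, $t_k\to\infty$ and $z=z^*$ almost surely. The other assertions follow from (11).

*(b)* Summing (14) gives, uniformly on $K$,
$$\mathbb E\sum_{j\ge J}Z_j\le C\sum_{j\ge J}(\ln j)\,e^{-c_1j/\ln^2j}<\infty .$$
So almost surely all intervals in frame $j$ equal $\Delta_j$ for large $j$, and $T_k\to T^*$. Also
$$N(t)\le Z_0+\sum_{j\ge J}Z_j+\sum_{j:\,a_j\le t}N_j .$$
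Since $N_j/j\to1/T^*$ and $a_{j+1}/a_j\to1$, this gives $\nu\le1/T^*$.

*(c)* Let $Z$ be the maximum of $Z_0$ and all $Z_j$. Sum (14) separately over $j\le i^2$ and $j>i^2$. This gives $\Pr\{Z>i\}\le Ce^{-ci/\ln i}$ for $i\ge2$.

Every interval is at least $cg_{Z+1}$. For $\alpha<\alpha'<1$ it follows that $T_{\min}^{-\alpha}\le C(Z+1)^{\alpha'}$. The exponential of the right side is integrable. ∎

### Proof of Theorem 5.3

The proof converts the scheme into a deterministic family of inputs, using the standard passage from a fractional cover to a cover (cf. [17]).

Assume $\nu<\infty$. Fix $\nu<\nu'<\nu''$ and $\eta>0$, and put $p=1-\nu'/\nu''$. Realize the channel by inverse transform sampling as $\theta_i=\Gamma(\theta_{i-1},x(t_i),\xi_i)$, with independent uniform variables $\xi_i\in[0,1]$.

Call a value $\xi$ *exceptional* if $\Gamma(\theta,x,\xi)\ne\Gamma(\theta,0,\xi)$ for some $\theta$ and some $x\in B_\epsilon$. As $\epsilon\to0$, the exceptional values lie in shrinking neighborhoods of finitely many points. Take any $\epsilon$ small enough that $B_{2\epsilon}\subset D$, the exceptional values have measure at most $\eta/2$, and the mean in (4) is at most $\mu_0+\eta/2$ on $B_\epsilon$.

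By **S1**, choose $B_\delta\subset K$ on which $\Pr\{\sup_t|z|>\epsilon\}\le p/4$. Let $k=\lfloor\nu''L\rfloor$. For large $L$ and every $x_0\in B_\delta$, the following three events hold together with probability at least $p/2$:

1. $N(L)\le k$, and $|z|\le\epsilon$ on $[0,L]$.
2. At most $\eta k$ of $\xi_0,\dots,\xi_{k-1}$ are exceptional.
3. At most $(\mu_0+\eta)k$ blocks are received by time $L$.

Indeed, the first event has probability at least $3p/4$ by Markov's inequality. The second has probability tending to one. For the third, let $X_i=R_i+V_{i+1}-V_i$ if transmission $i$ occurs by time $L$ at a state in $B_\epsilon$, and let $X_i=0$ otherwise. On the first event, the number of received blocks is at most $\overline V+\sum_{i<k}X_i$. By Hoeffding's inequality, this exceeds $(\mu_0+\eta)k$ with probability tending to zero, uniformly in $x_0$.

Define a random family $\mathcal V(\xi)$ as follows. It is empty if the second event fails. Otherwise, consider the channel paths of length at most $k$ that obey $\theta_i=\Gamma(\theta_{i-1},0,\xi_i)$ at all nonexceptional indices and deliver at most $(\mu_0+\eta)k$ blocks. For each such path and each content of the blocks, include the input that the record determines on $[0,L]$, if it determines one. Then
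$$\#\mathcal V(\xi)\le k\,(\#\mathcal M)^{\eta k}\,2^{n(\mu_0+\eta)k}.$$
This family does not depend on $x_0$. For each $x_0\in B_\delta$, with probability at least $p/2$, it contains an input giving $|z|\le\epsilon$ on $[0,L]$.

Take a net of mesh $\epsilon e^{-\Lambda L}$ in $B_\delta$ with $e^{O(L)}$ points. By a union bound, $O(L)$ independent copies of $\mathcal V$ serve every net point with positive probability. By Gronwall's inequality, their union then serves all of $B_\delta$ with $|z|\le2\epsilon$. Thus
$$\limsup_{L\to\infty}\frac{\ln S(L,\delta,2\epsilon)}L\le\nu''\big(n(\mu_0+\eta)\ln2+\eta\ln\#\mathcal M\big).$$
Let $\epsilon\to0$, then $\eta\to0$ and $\nu''\to\nu$. This gives $H\le\nu n\mu_0\ln2$. Finally, $T_k\ge\tau$ for all $k$ implies $\nu\le1/\tau$. ∎

### Proof of Theorem 5.4

*Construction.* Let $d=\operatorname{dist}(0,\partial\mathcal C)/2$ and
$$K_q=\{x\in\mathcal C:\operatorname{dist}(x,\partial\mathcal C)\ge d/q\},\qquad q=1,2,\dots$$
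For $x_0\in K_q$, let $b_q(x_0)$ be the largest multiple of $1/q$ in $[0,q]$ up to which the free trajectory stays in $K_q$. Every compact arc in $\mathcal C$ lies in $K_q$ for large $q$. Hence, for each $x_0\in\mathcal C$,
$$I_q(x_0):=\int_0^{b_q(x_0)}\ell(\varphi_t(x_0))\,dt\longrightarrow I(x_0).$$

Use the plan with $K'=K_q$, $b=b_q$, $J=j_1+q+\lceil\tau\rceil$ and $a_J\ge q+\lceil\tau\rceil$. For $\tau\le1$, this plan depends only on $q$. For $x_0\notin K_q$, the encoder sends the messages of $x_0=0$. The value $q=q(\tau)$ is chosen below.

Since $\tau<T^*$, there is $J'\ge J$ such that
$$\Delta_j\ge\tau\ \text{ for }j\ge J',\qquad\sum_{j\ge J'}e^{-c_1j/\ln^2j}\le e^{-1/\tau^2}.$$
In the start-up and in each frame $j<J'$, transmit at the beginning of the period and then every $\tau$ time units. Stop when the message is complete, and omit any transmission less than $\tau$ before the end of the period. In frames $j\ge J'$, make only the regular transmissions. This gives (a).

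*(b)* Fix $j'\ge J'$. For small $x_0$, (11) shows that the planned input vanishes through frame $j'$. An incomplete message also produces the zero input, so the run follows the plan through that frame with certainty.

By (14), the probability of ever leaving the plan is then at most $\sum_{j\ge j'}e^{-c_1j/\ln^2j}$. This tends to zero as $j'\to\infty$. Runs that follow the plan are successful, and $\sup_t|z^*|\to0$ as $x_0\to0$. This proves (b).

*(c)* Fix $q$, and let $x_0\in K_q$ and $\tau\le1$. The start-up message has $m=m(q)$ blocks. There are $s=\lceil b_q(x_0)/\tau\rceil$ transmission opportunities before $b_q(x_0)$, and up to that time the state is $\varphi_t(x_0)$.

If the message is incomplete after these opportunities, then all of them were used and fewer than $m$ had $R_k>0$. Take a union over the positions of those transmissions, and apply (2) successively to the others. The probability is at most
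$$(s+1)^m\exp\Big(m\max_{\overline D}\ell-\sum_{k<s}\ell(\varphi_{k\tau}(x_0))\Big)=\exp\Big(-\frac{I_q(x_0)+o(1)}\tau\Big).$$
The $o(1)$ is uniform on $K_q$, because $b_q\le q$, $\ell$ is uniformly continuous, and $f(\cdot,0)$ is bounded on $K_q$.

A frame $j<J'$ offers $\lfloor j/\tau\rfloor$ transmissions, and $m_j+\overline V\le Cj$. For small $\tau$, (13) bounds the probability that it is on plan and fails to deliver by $e^{-c'j/\tau}$, with $c'$ independent of $q$. Since $J\ge q$, these bounds sum to at most $2e^{-c'q/\tau}$. The remaining frames contribute at most $e^{-1/\tau^2}$.

Consequently there are $\tau_q\downarrow0$, with $\tau_1\le1$, such that for $\tau\le\tau_q$ and all $x_0\in K_q$,
$$\tau\ln p_{\rm loss}(x_0)\le-\min\{I_q(x_0),c'q\}+1/q .$$
Take $q(\tau)=q$ on $(\tau_{q+1},\tau_q]$, and $q(\tau)=1$ for $\tau>\tau_1$. Letting $\tau\to0$ proves (c). ∎

### Proof of Theorem 5.5

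Let $s_0<s_1<\cdots$ be the transmission times along the record in which every $R_k$ is zero. From the initial state $0$, **S1** forces $z\equiv0$ almost surely. Every finite all-erasure record has positive probability from that state. Hence the scheme prescribes the zero input after each such record.

These times and inputs are functions of the record, so they are the same from $x_0$. While the erasures continue, the state is therefore $\varphi_t(x_0)$. Write $\sigma=\sigma(x_0)$. Since $\mathcal C$ is open, $\varphi_\sigma(x_0)\notin\mathcal C$, and a run that reaches this point is lost. So if some $s_k\ge\sigma$, then
$$p_{\rm loss}(x_0)\ge p_0\exp\Big(-\sum_{k:\,s_k<\sigma}\ell(\varphi_{s_k}(x_0))\Big)>0.\tag{15}$$

*(a)* The gaps are at least $\tau$, so (15) applies. The intervals $[s_k,s_k+\tau)$ are disjoint, and at most one of those starting before $\sigma$ extends past it. Let $\omega$ be the modulus of continuity of $t\mapsto\ell(\varphi_t(x_0))$ on $[0,\sigma]$. Then
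$$\tau\sum_{k:\,s_k<\sigma}\ell(\varphi_{s_k}(x_0))\le I(x_0)+\sigma\omega(\tau)+\tau\max_{\overline D}\ell .$$
Together with (15), this proves (a).

*(b)* By (15), all $s_k<\sigma$. The gaps are then summable, so $\liminf_kk(s_{k+1}-s_k)=0$. The first $k+1$ transmissions are erased with probability at least $p_0\exp(-k\max\ell)$. Hence
$$\mathbb E\exp(c/T_{\min})\ge p_0\sup_k\exp\Big(\frac c{s_{k+1}-s_k}-k\max_{\overline D}\ell\Big)=\infty.\qquad∎$$

### Proof of Proposition 5.6

For integers $r\ge0$, let
$$\psi(r)=\frac1{L_e}\ln\frac{1+\zeta}{\bar w2^{-r}+\zeta}.$$
We claim that $H\psi(r)\le nr\ln2$. This is clear if $\psi(r)\le0$.

Otherwise fix $0<T<\psi(r)$ and $U>0$. Run the controller of Remark 4.3 from $\hat x=0$, with $|x_0|\le\delta\le U$. At each time $kT$, divide the cube of radius $U$ about $\hat x$ into $2^{nr}$ equal cubes. Move $\hat x$ to the center of one that contains $x$.

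As long as $|e|\le U$, (6) gives $|x|\le\beta(\delta,0)+\chi U$. By (7), for $0\le t<T$,
$$|e(kT+t)|\le U\big[(\bar w2^{-r}+\zeta)e^{L_eT}-\zeta\big]+C\beta(\delta,0).$$
The bracket is less than one. So, for small $\delta$, the bound $|e|\le U$ persists for all time. Taking $U$ and then $\delta$ small gives $|z|\le\epsilon$, and therefore $S(L,\delta,\epsilon)\le2^{nr(L/T+1)}$. Letting $T\uparrow\psi(r)$ proves the claim.

Let $R$ have the law of the worst SD-EBB channel at the set-point, so that $\mathbb ER=\mu_0$. The function $y\mapsto-\ln(\bar wy+\zeta)$ is convex and decreasing. Jensen's inequality therefore gives $T_{\rm HL}\le\mathbb E\,\psi(R)$.

If $H>0$, the claim gives $\mathbb E\,\psi(R)\le T^*$. This inequality is strict because $\psi(0)<0$ and $\Pr\{R=0\}>0$. If $H=0$, then $T^*=\infty$. ∎

### Proof of Proposition 5.8

Take $\epsilon'<\epsilon/2$ with $B_{2\epsilon'}\subset D$ and $a:=\inf_{B_{2\epsilon'}}\mu>0$. Put $\delta=\delta(\epsilon'/2)$. For large $L$, Lemma 5.9(ii) gives at most $e^{(H+\epsilon')L}$ inputs steering $B_\delta$ into $B_{\delta/2}$ with $|z|\le\epsilon'$.

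Use the start-up of Theorem 5.2 with target $B_{\delta/2}$. For small $M$, its trajectories stay in a compact subset of $D$, and its message almost surely arrives in time. Afterwards use frames of constant length $L$ with the above family.

At the start of a frame, the encoder samples the state and predicts its end value with $w=0$. It names the input for that prediction, using $m\le(H+\epsilon')L/(n\ln2)+1$ blocks. It transmits at once, and then after gaps $Lg_1,Lg_2,\dots$ until the message is complete.

Each prediction starts from an exact sample, so its error is at most $CM$ by Gronwall's inequality. Suppose the prediction $y$ for the start of a frame lies in $B_\delta$. Then the true and predicted trajectories in that frame stay within $C'M$ of the undisturbed trajectory from $y$, which ends in $B_{\delta/2}$. Choose $M$ with $C'M\le\min\{\delta/2,\epsilon'\}$. Then $|z|\le2\epsilon'$ in the frame, and the next prediction lies in $B_\delta$.

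By (3) and optional stopping, the expected number of transmissions in such a frame is at most $(m+\overline R+\overline V)/a$. In particular its message almost surely arrives, and the argument continues by induction. Therefore
$$\nu\le\frac{m+\overline R+\overline V}{aL},$$
which is at most $1/T^*+\epsilon$ for $\epsilon'$ small and then $L$ large. ∎
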